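# On the cube-root law of the Popov–Belevitch–Hautus tests for functional observability and output controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For full-state observability and controllability, the smallest singular value of the Popov–Belevitch–Hautus (PBH) matrix gives the exact distance to failure. Here, we determine how well singular values of PBH type measure this distance for functional observability and output controllability. We consider systems of norm at most one under unstructured complex perturbations. For a system of order $n$ whose PBH margin is $s$, the distance lies between $s$ and $\min\{n^{1/4}s^{1/2},\,s^{1/3}\}$. The upper bound holds up to a power of $\log(3/s)$ and, in its second term, a power of the number of sensors or drivers. Both terms are attained, up to logarithmic factors, by systems with one sensor or driver once $n$ exceeds a constant multiple of $\log(3/s)$. Thus, for a fixed number of sensors or drivers, the critical size-independent exponent is $1/3$. The same law holds for the distance from a square matrix pencil to the nearest singular pencil.

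*Keywords:* functional observability; output controllability; Hautus lemma; distance to singularity.

## 1. Introduction

Functional observability and output controllability decide whether a target $Fx$ can be estimated and steered, respectively. Montanari, Duan and Motter (2025) studied PBH tests for both properties, and exact spectral criteria for general systems are given by Danhane et al. (2023) and Fernando (2026). A main motivation for such tests is numerical: they avoid powers of $A$ and should therefore remain informative for large systems.

In the full-state case, this expectation is a theorem. The distance to an unobservable pair (Paige, 1981) equals the minimum over all frequencies of the smallest singular value of the PBH matrix (Eising, 1984). That formula relies on the fact that hiding one eigenvector suffices. In the partial case, one must hide a state related to the target, together with an invariant subspace containing it. This requires a single perturbation that lowers a rank at *every* frequency.

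The underlying question is the distance from a matrix pencil to a singular one, posed by Byers, He and Mehrmann (1998). Available results include bounds, characterizations for low-rank perturbations (Mehl et al., 2015), and optimization methods (Guglielmi et al., 2017; Dopico et al., 2024); see the survey by Noferini and Poloni (2026). The maximum $s$ over all frequencies of the smallest singular value is a classical lower bound. The elementary converse obtained from the generalized Schur form is of order $s^{1/n}$, which says little about large systems.

In this paper, we determine the worst-case converse up to logarithmic factors. We first prove the bound $n^{1/4}s^{1/2}$ (Section 3). We then prove the bound $s^{1/3}$, which is independent of $n$ and depends polynomially on the excess of rows over columns (Section 4). Sections 5 and 6 apply these results to the two partial properties and show that neither exponent law can be improved. All perturbations are complex and unstructured.

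## 2. Preliminaries

Matrices may be complex. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma(M)=\min_{\|x\|=1}\|Mx\|$. The letters $K$ and $c$ denote positive absolute constants that may change between occurrences. Gaussian variables are complex and centered.

An $m\times n$ pencil is written $P(z)=z_0P_0+z_1P_1$, where the unit vector $z\in\mathbb C^2$ represents a point of the Riemann sphere. We set $\|P\|=\max_z\|P(z)\|$. The pencil is *singular* if $P(z)$ has a nonzero kernel for every $z$.

**Definition 1.** The *margin* and the *distance to singularity* of $P$ are
$$s(P)=\max_z\sigma(P(z)),\qquad d(P)=\min\{\|\Delta\|:\ P+\Delta\text{ is a singular pencil}\}.$$

Clearly, $s(P)\le d(P)\le\|P\|$. Also, $d(P)\le d(P|_V)$ for every nonzero subspace $V\subseteq\mathbb C^n$.

**Lemma 1.** *The distance $d(P)$ is the least $\gamma$ for which there are subspaces $V\subseteq\mathbb C^n$ and $U\subseteq\mathbb C^m$ such that $\dim V+\dim U>m$ and*
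$$|\zeta^{\mathsf T}P(z)\xi|\le\gamma\|\zeta\|\|\xi\|\qquad\text{for all }\xi\in V,\ \zeta\in U,\text{ and }z.$$

*Proof.* By the Kronecker canonical form (Gantmacher, 1959), a pencil is singular exactly when such subspaces exist with $\gamma=0$. In general, subtract from $P$ its compression to these subspaces. $\square$

For a point $a$, fix a unit vector $a^\perp\perp a$. We use the chordal distance $\operatorname{dist}(z,a)=|\langle z,a^\perp\rangle|$ and the local coordinate $t_a(z)=\langle z,a^\perp\rangle/\langle z,a\rangle$. In this coordinate, $P(t)$ means $P(a+ta^\perp)$. The function $\sigma(P(z))$ is $2\|P\|$-Lipschitz. The uniform probability measure $\mu$ on the sphere satisfies $\int\operatorname{dist}(z,a)^{-1}d\mu=2$.

A disc of radius $r$ is a set $D=\{|t_a|\le r\}$, and $kD$ is the concentric disc of radius $kr$. For each dyadic $r\le2^{-10}$, fix a maximal $r/2$-separated set of centers, and call the resulting discs of radius $r$ *standard*. They cover the sphere, and their dilates by a fixed factor have bounded overlap.

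In the proofs of Sections 2–4, $\varepsilon$ is a sufficiently small power of $1/8$. This loses no generality in Theorems 1 and 2. We write $X\lesssim Y$ for $X\le K\log^K(1/\varepsilon)\,Y$.

**Definition 2.** A *chart of level $\delta$* for $P$ on a disc $D$ is a list of $\lesssim1$ pairs $(x_i,v_i)$, where $x_i(t)$ is a vector polynomial of degree at most $K\log(1/\varepsilon)$ and $v_i$ is a unit vector. On $2D$, these must satisfy
$$\|P(t)x_i(t)\|\le1,\qquad\|x_i(t)\|\le\varepsilon^{-K},\qquad\max_i|v_i^{\mathsf T}x_i(t)|\ge1/\delta.$$
The span of the coefficients of all the $x_i$ is denoted by $E_D$.

Thus $\dim E_D\lesssim1$, and $\sigma(P(z)|_{E_D})\le\delta$ on $2D$.

Let $Q$ be a pencil that is injective at some point. Then $\Phi=\frac12\log\det(Q(t)^*Q(t))$ is the logarithm of the norm of the vector of maximal minors, so it is subharmonic. Its Riesz measure $\nu_Q=(2\pi)^{-1}\nabla^2\Phi$ is independent of the coordinate. Its total mass on the sphere is the number of columns of $Q$.

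**Lemma 2.** *There is an absolute $c_0\in(0,1)$ with the following property. Let $D$ be standard and $\|Q\|\le4$. Suppose that $\varepsilon^{K_0}\le\sigma(Q(z))\le\delta$ on $8D$, for a fixed $K_0$, and that $\nu_Q(8D)\le c_0$. Then $Q$ has a chart of level $13\delta$ on $D$.*

*Proof.* By the Riesz decomposition on $8D$ (Ransford, 1995), $\Phi=\operatorname{Re}h-p$, where $h$ is holomorphic and $p\ge0$ is the Green potential of $\nu_Q$. The mean of $p$ over $D$ is at most $Kc_0$. Hence $p(t_0)\le Kc_0$ at some $t_0\in D$.

Let $J$ be an isometry onto the range of $Q(t_0)$. The holomorphic function $f=e^{-h}\det(J^*Q)$ has modulus $e^{-p}\prod_i\cos\theta_i$, where the $\theta_i$ are the principal angles between the ranges of $Q(t)$ and $J$. Thus $|f|\le1$ and $|f(t_0)|\ge e^{-Kc_0}$. For small $c_0$, the Schwarz–Pick lemma gives $|f|\ge1/2$ on $4D$. Every $\cos\theta_i$ is then at least $1/2$, so $G=(J^*Q)^{-1}$ satisfies
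$$\|QG\|\le2,\qquad 1/\sigma(Q(t))\le\|G(t)\|\le2/\sigma(Q(t))\qquad\text{on }4D.$$
A Taylor polynomial $\tilde G$ of degree $g\le K\log(1/\varepsilon)$ therefore satisfies $\|Q\tilde G\|\le3$ and $\|G\|/2\le\|\tilde G\|\le2\|G\|$ on $2D$.

Choose points $t_1,t_2,\ldots\in2D$ successively. At $t_i$, choose unit vectors $v_i,y_i$ such that $f_i=v_i^{\mathsf T}\tilde Gy_i$ has $|f_i(t_i)|=\|\tilde G(t_i)\|$. Each new point $t_j$ must satisfy $|f_i(t_j)|<\|\tilde G(t_j)\|/2$ for all $i<j$.

Suppose that $k\ge2$ points have been chosen, and let $b=\lceil4\log_2k\rceil$. The matrix with entries $(f_i(t_j)/\|\tilde G(t_j)\|)^b$ has rank at most $bg+1$. It lies within $k^{-3}$ of a triangular matrix whose singular values are at most $k$ and have product one. At least $k/2$ of those singular values exceed $k^{-3}$. Consequently, $k\le2(bg+1)$, so the selection stops after $\lesssim1$ steps. The pairs $(\tilde Gy_i/3,v_i)$ then form the chart. $\square$

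**Lemma 3.** *Let $r\in[\varepsilon,2^{-10}]$ be dyadic.*

1. *Let $\nu$ be a finite measure. Suppose that a set $X$ meets $N_1$ standard discs of radius $r$ and that its $17r$-neighborhood has measure $N_2$. Then $X$ is covered by at most $N_1+KN_2\log(1/\varepsilon)$ standard discs meeting $X$, with radii in $[\varepsilon,r]$. Each has radius $\varepsilon$ or satisfies $\nu(16D)\le c_0$.*
2. *Let $P$ have $n$ columns, with $\|P\|\le3$, $s(P)\le\delta$, and $\delta\ge\varepsilon$. Every disc of radius $\varepsilon$ carries a chart of level $7\delta$. The sphere is covered by at most $K(r^{-2}+n\log(1/\varepsilon))$ standard discs with radii in $[\varepsilon,r]$ that carry charts of level $K\delta$.*

*Proof.* (1) For each $z\in X$, choose one standard disc containing $z$ at each radius. Keep the largest with $\nu(16D)\le c_0$, or the one of radius $\varepsilon$ if there is none. A retained disc of radius below $r$ meets a standard disc $D'$ of twice its radius that meets $X$ and has $\nu(16D')>c_0$. By bounded overlap, there are at most $KN_2$ such retained discs at each radius.

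(2) If $x$ is a unit vector with $\|P(a)x\|\le\delta$, then $(x/(7\delta),\bar x)$ is a chart on the disc of radius $\varepsilon$ about $a$. For the cover, apply part 1 and Lemma 2 to the pencil $Q$ obtained by stacking $P(z)$, $\varepsilon z_0I$, and $\varepsilon z_1I$. It satisfies $\varepsilon\le\sigma(Q(z))\le2\delta$, and its charts are also charts for $P$. $\square$

## 3. PBH test for pencils of a given size

A small margin allows the pencil to be made singular by a perturbation that varies arbitrarily with frequency. The next lemma bounds the cost of replacing a rational perturbation by a pencil.

**Lemma 4.** *Let $\|P\|\le1$ and*
$$H(z)=H_0(z)+\sum_{j=1}^N\frac{\langle z,z_j\rangle^2}{\langle z,z_j^\perp\rangle}\,r_jl_j^{\mathsf T},\tag{1}$$
*where $H_0$ is a pencil. Set $M=\sum_j\|r_j\|\|l_j\|$. If $P(z)-H(z)$ has a nonzero kernel for all but finitely many $z$, then*
$$d(P)\le K\Big(\int\|H\|\,d\mu+\sqrt M\Big).$$

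*Proof.* We may assume that both terms on the right are small and that $\|r_j\|=\|l_j\|$. Integrating (1) gives
$$\|H_0\|\le K\int\|H_0\|\,d\mu\le K\Big(\int\|H\|\,d\mu+M\Big).$$
It therefore suffices to prove $d(P-H_0)\le K\sqrt M$ for $M>0$.

The matrix $P-H$ is a Schur complement of the pencil
$$\mathcal P(z)=\begin{bmatrix}P-H_0&R(z)\\L(z)^{\mathsf T}&Z(z)\end{bmatrix},\qquad Z(z)=\operatorname{diag}(\langle z,z_j^\perp\rangle),$$
where $R$ and $L$ have columns $\langle z,z_j\rangle r_j$ and $\langle z,z_j\rangle l_j$. Hence $\mathcal P$ is singular. By Lemma 1, there are subspaces $\mathcal V,\mathcal U$ with $\dim\mathcal V+\dim\mathcal U>m+N$ such that
$$y^{\mathsf T}\mathcal P(z)x=0\qquad\text{for }x=(\xi,u)\in\mathcal V,\quad y=(\zeta,\omega)\in\mathcal U.\tag{2}$$

By averaging, choose $w\notin\{z_j\}$ with $\sum_j\|r_j\|^2/\operatorname{dist}(w,z_j)\le2M$. Rescale the last $N$ rows and columns equally so that $Z(w)=I$. With $\kappa^2=M/N$, define
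$$\hat Ru=(R_0u,R_1u,\kappa u),\qquad\hat L\omega=(L_0\omega,L_1\omega,\kappa\omega).$$
Both maps have squared Frobenius norm at most $3M$. Put $\|x\|_*^2=\|\xi\|^2+\|\hat Ru\|^2$ and $\|y\|_*^2=\|\zeta\|^2+\|\hat L\omega\|^2$. Equation (2) at $w$ gives $|\omega^{\mathsf T}u|\le K\|x\|_*\|y\|_*$.

On the projection of $\mathcal V$ to the $u$-coordinates, define $u^*\Gamma u$ as the minimum of $\|x\|_*^2$ over all lifts $x\in\mathcal V$. Extend $\Gamma$ by $\kappa^{-2}I$ on the orthogonal complement. Then $\Gamma$ is positive definite, and
$$u^*\Gamma u\le\|x\|_*^2,\qquad\omega^{\mathsf T}\Gamma^{-1}\bar\omega\le K\|y\|_*^2\qquad(x\in\mathcal V,\ y\in\mathcal U).\tag{3}$$

Draw $S\subseteq\{1,\ldots,N\}$ with probability $\det\Gamma_S/\det(I+\Gamma)$, where $\Gamma_S$ is the principal submatrix. Differentiating $\sum_S\det\Gamma_S=\det(I+\Gamma)$ yields
$$\mathbb E\big[(\Gamma_S)^{-1}\oplus0\big]=(I+\Gamma)^{-1}\preceq I.$$
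By Jacobi's identity for complementary minors, $S^c$ has the corresponding distribution for $\Gamma^{-1}$. Taking traces against $\hat R^*\hat R$ and the conjugate of $\hat L^*\hat L$, we find one set $S$ for which
$$\|\hat Ru\|^2\le6M\,u^*\Gamma u,\qquad\|\hat L\omega\|^2\le6M\,\omega^{\mathsf T}\Gamma^{-1}\bar\omega\tag{4}$$
whenever $u$ is supported on $S$ and $\omega$ on $S^c$.

Impose these support conditions on $\mathcal V$ and $\mathcal U$. Together they remove at most $N$ dimensions. For small $M$, (3) and (4) give
$$\|\hat Ru\|\le K\sqrt M\|\xi\|,\qquad\|\hat L\omega\|\le K\sqrt M\|\zeta\|.$$
The projections to $\xi$ and $\zeta$ are thus injective, and the dimensions of their images sum to more than $m$. Since the supports are disjoint, $\omega^{\mathsf T}Z(z)u=0$. Equation (2) now gives $|\zeta^{\mathsf T}(P-H_0)\xi|\le K\sqrt M\|\zeta\|\|\xi\|$, and Lemma 1 applies. $\square$

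**Theorem 1 (Square-root law).** *If $P$ is an $m\times n$ pencil with $\|P\|\le1$ and $s(P)\le\varepsilon$, where $0<\varepsilon\le1$, then*
$$d(P)\le K\log^K(3/\varepsilon)\,n^{1/4}\varepsilon^{1/2}.$$

*Proof.* We may assume $n\le\varepsilon^{-2}$. By Lemma 3, the sphere is covered by $\lesssim n$ standard discs carrying charts $(x_{D,i},v_{D,i})$ of level $K\varepsilon$. For a disc with radius $r_D$ and coordinate $t_D$, let $w_D=(r_D/t_D)^k$. Here, the integer $k$ is a sufficiently large multiple of $\log_2(1/\varepsilon)$. Define the rational vector functions
$$x=\sum_Dw_D\sum_ig_{D,i}\,x_{D,i}(t_D),\qquad v=\sum_Dw_D\Big(\sum_ig'_{D,i}v_{D,i}+n^{-1/2}g''_D\Big).$$
The scalars $g_{D,i},g'_{D,i}$ and the vectors $g''_D\in\mathbb C^n$ are independent standard Gaussians.

Fix a point $z$ that is not a center, and let $D$ maximize $|w_D(z)|$. Then $|w_D(z)|\ge1$, so $z\in D$. Only $\lesssim1$ doubled discs contain $z$. All other discs contribute at most $\varepsilon$ to the second moments below. Indeed, a polynomial of degree $g\le k$ grows at most by the factor $(|t|/2r)^g$ outside $|t|\le2r$, and $2^{-k}$ is an arbitrarily high power of $\varepsilon$. Consequently, for a suitable index $i$,
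$$\mathbb E\|Px\|^2+\mathbb E\|v\|^2\lesssim|w_D|^2,\qquad\mathbb E|v_{D,i}^{\mathsf T}x|^2\ge c|w_D|^2\varepsilon^{-2}.$$

Let $f=v^{\mathsf T}x$. Its conditional variance given $x$ is at least $|w_D|^2(|v_{D,i}^{\mathsf T}x|^2+\|x\|^2/n)$. Hence
$$Y(z):=\frac{\|Px\|^2\,\mathbb E\|v\|^2}{\mathbb E[|f|^2\mid x]}\lesssim\min\Big\{n,\frac{\|Px\|^2}{|v_{D,i}^{\mathsf T}x|^2}\Big\}.$$
Gaussian tails give $\|Px\|^2\lesssim|w_D|^2$ outside an event of probability $\varepsilon^4$. For a standard Gaussian $g$, we also have $\mathbb E\min\{n,a/|g|^2\}\le a(1+\log^+(n/a))$. It follows that
$$\mathbb E\,Y(z)\lesssim\varepsilon^2.\tag{5}$$

Set $H=Pxv^{\mathsf T}/f$, so that $(P-H)x=0$, and condition on $x$. At the finitely many centers and zeros of $x$, the scalar factors in $x$ and $v$ cancel from $H$. The terms $g''_D$ ensure that the remaining denominator is almost surely nonzero there. The other zeros $z_j$ of $f$ are almost surely simple, and their number is $N\lesssim n$. Partial fractions therefore put $H$ in the form (1), with
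$$\|r_j\|\|l_j\|=\frac{\|P(z_j)x(z_j)\|\,\|v(z_j)\|}{|f'(z_j)|},$$
where the derivative is taken in the coordinate centered at $z_j$.

The weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Ch. 6), applied conditionally on $x$, reads
$$\mathbb E\sum_j\frac{\|Px\|^2\|v\|^2}{|f'|^2}(z_j)=\int\frac{\|Px\|^2\,\mathbb E[\|v\|^2\mid f(z)=0]}{\mathbb E|f(z)|^2}\,d\mu\le\int Y\,d\mu.$$
The inequality holds because conditioning a centered Gaussian vector on a homogeneous linear equation decreases its covariance. By (5) and Cauchy–Schwarz, $\mathbb EM\lesssim\sqrt n\,\varepsilon$.

Finally, split $v(z)$ into its regression on $f(z)$ and an independent remainder. This gives $\mathbb E[\|H(z)\|\mid x]\le K\sqrt{Y(z)}$, so $\mathbb E\int\|H\|d\mu\lesssim\varepsilon$. Some realization satisfies both bounds up to a constant, and Lemma 4 completes the proof. $\square$

**Historical Remark 1.** The subset in Lemma 4 is a determinantal sample. The identity for its expected inverse is known; see Mutný et al. (2020). Entrywise powers are a standard device in rank bounds (Alon, 2003), and Lemma 2 uses a triangular version of that argument.

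## 4. PBH test for pencils of arbitrary size

In this section, $q=m-n+1\ge1$ and $\eta=\varepsilon^{1/3}$. The notation $\lesssim$ now also allows a factor $q^K$.

**Theorem 2 (Cube-root law).** *If $P$ is an $m\times n$ pencil with $m\ge n$, $\|P\|\le1$, and $s(P)\le\varepsilon$, where $0<\varepsilon\le1$, then*
$$d(P)\le K\big(q\log(3/\varepsilon)\big)^K\varepsilon^{1/3}.$$
*In particular, the bound for square pencils depends only on $\varepsilon$.*

The plan is to perturb $P$ by about $\eta$ until a subspace of dimension about $\eta^{-2}$ contains an approximate null vector at every frequency. Theorem 1 then applies on that subspace. The difficulty is that the residuals must stay near $\varepsilon$, although the perturbation is much larger. We preserve them by imposing exact polynomial equations on the perturbation.

The *defect* of a square contraction is the number of its singular values that are less than one.

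**Lemma 5.** *Suppose that $M$ complex polynomial equations in the entries of square matrices $U_1,\ldots,U_k$ are satisfied at zero. Then they have a solution consisting of contractions whose defects satisfy $\sum_ie_i^2\le M$.*

*Proof.* Among the solutions consisting of contractions, minimize $\sum_ie_i$. In singular vector bases, $U_i=I\oplus X_i$, where $X_i$ is $e_i\times e_i$ and $\|X_i\|<1$. Regard only the entries of the $X_i$ as unknowns. If $\sum_ie_i^2>M$, the current solution lies on an irreducible affine variety of positive dimension consisting of solutions. Such a variety is connected and unbounded. It therefore contains a point with $\max_i\|X_i\|=1$, which has smaller total defect. $\square$

**Lemma 6.** *Let $q\le1/\varepsilon$, $\|P\|\le2$, and $\delta\ge\varepsilon$. Suppose that*
$$s(P|_V)\le\delta,\qquad\dim V\le R\eta^{-2},\qquad1\le R\le\varepsilon^{-2}.$$
*Then there are a pencil $P'$ and a subspace $V'$ such that*
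$$\|P'-P\|\le K\eta,\qquad s(P'|_{V'})\le K\delta,\qquad\dim V'\lesssim R^{2/3}\eta^{-2}.$$

*Proof.* Call the standard discs $D_\alpha$ of radius $\eta$ *cells*, and let $a_\alpha$ be their centers. A cell is *degenerate* if $P(a_\alpha)$ has at least $\varepsilon^{-4}$ singular values not exceeding $400\eta$. Degenerate cells are treated in Step 6. If there are no other cells, go directly to that step with $\hat P=P$ and $V''=0$.

*Step 1: A square completion.* Let $T^0=[P\ \ 0]$ be $m\times m$. For each nondegenerate cell, take the right and left singular subspaces of $T^0(a_\alpha)$ belonging to singular values at most $400\eta$. The sum of the right subspaces and the sum of the left subspaces each have dimension at most $\varepsilon^{-5}$. Between these two sums, add a pencil with independent Gaussian entries of standard deviation $\varepsilon^{10}$. Call the result $T$. With probability at least $1/2$, $\|T-T^0\|\le\varepsilon$.

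On this event, $\|T(t)-T^0(a_\alpha)\|\le100\eta$ on $40D_\alpha$. Partition $T(t)$ according to the small and large singular values of $T^0(a_\alpha)$. Block inversion gives $\|T(t)^{-1}\|\le K(\eta^{-1}+\|S^{-1}\|)$, where $S$ is the Schur complement on the small block.

Conditionally on the other blocks, $S$ is a fixed matrix plus a Gaussian matrix of order at most $2\varepsilon^{-4}$. The norm of each row of $S^{-1}$ is the reciprocal of the distance from one column of $S$ to the span of the others. It therefore has mean at most $K\varepsilon^{-10}$. We can thus fix a regular $T$ such that
$$\|T-T^0\|\le\varepsilon,\qquad\int_{40D_\alpha}\|T^{-1}\|\,d\mu\le\varepsilon^{-K}\quad\text{for every nondegenerate cell}.\tag{6}$$
Write $T=[\tilde P\ \ \tilde H]$, where $\tilde H$ has $q-1$ columns. Then $s(\tilde P|_V)\le2\delta$.

*Step 2: Heavy and light cells.* Apply Lemma 3 to $\tilde P|_V$ with $r=\eta$. Let $k_\alpha$ be the number of resulting discs that meet $D_\alpha$. Then $\sum_\alpha k_\alpha\le KR\eta^{-2}\log(1/\varepsilon)$. Set
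$$\ell=2\log_2(1/\varepsilon),\qquad b_\alpha=\big\lceil R^{1/6}\sqrt{k_\alpha}+K_1q\ell\big\rceil,$$
where the absolute constant $K_1$ is fixed in Step 4. For small $\varepsilon$, Cauchy–Schwarz gives
$$\ell^2\sum_\alpha b_\alpha\le K\ell^3(R^{2/3}+K_1q)\eta^{-2}\le\varepsilon^{-3}.\tag{7}$$

Write $\beta\sim\alpha$ if $40D_\beta$ meets $40D_\alpha$. A nondegenerate cell is *heavy* if $40D_\alpha$ contains at least $\ell^2\sum_{\beta\sim\alpha}b_\beta$ eigenvalues of $T$, counted with multiplicity. Otherwise, it is *light*.

We construct new charts on the light cells. Let $X$ consist of the last $q-1$ rows of $T^{-1}$. Jacobi's identity gives
$$\det(\tilde P^*\tilde P)=|\det T|^2\det(XX^*).$$
Since $X\tilde H=I$ and $\|X\|\le\|T^{-1}\|$, (6) and Jensen's inequality bound the mean of $|\log\det(XX^*)|$ over $40D_\alpha$ by $Kq\ell$. Take logarithms and test their Laplacians against a cutoff that equals one on $20D_\alpha$ and is supported in $40D_\alpha$. This yields
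$$\nu_{\tilde P}(20D_\alpha)\le\#\{\text{eigenvalues in }40D_\alpha\}+Kq\ell.$$

Apply Lemma 3(1) to each light cell, with $r=\eta$ and $\nu$ equal to $\nu_{\tilde P}$ plus the eigenvalue counting measure. If $\nu(16D)\le c_0$, then $16D$ contains no eigenvalue. By (6) and the mean value inequality, $\sigma(\tilde P)\ge\sigma(T)\ge\varepsilon^K$ on $8D$, so Lemma 2 applies. Discs of radius $\varepsilon$ are handled by Lemma 3(2). By (7), all light cells together are covered by $\lesssim R^{2/3}\eta^{-2}$ discs carrying charts of level $K\delta$ for $\tilde P$.

Call these charts *protected*, along with the charts of $\tilde P|_V$ whose discs meet a heavy cell. There are $\lesssim R\eta^{-2}$ protected charts.

*Step 3: Perturbations that preserve the charts.* Assign to each heavy cell $\ell^2b_\alpha$ eigenvalues from $40D_\alpha$, using none twice. The definition of a heavy cell allows this to be done greedily. Split them into groups $(i,j,\alpha)$ of size $b_\alpha$, with *stage* $i$ and *layer* $j$ in $\{1,\ldots,\ell\}$.

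Take a generalized Schur form of $T$ that begins with these groups in lexicographic order. Its leading block $T_1:V_1\to W_1$ has order $N\le\varepsilon^{-3}$. For contractions $U_{ij\alpha}$ with $j<\ell$, let $\Delta(z)$ have the block
$$2^{12}\eta\,\langle z,a_\alpha\rangle\,U_{ij\alpha}\quad\text{in block row }(i,j,\alpha)\text{ and block column }(i,j+1,\alpha),$$
and zeros elsewhere. Then $\|\Delta\|\le2^{12}\eta\le1$ and $\det(T_1+\Delta)=\det T_1$. Moreover, $T_1^{-1}\Delta$ strictly lowers the index $(i,j)$, so $(T_1^{-1}\Delta)^{\ell^2}=0$. The operator $W=(I+T_1^{-1}\Delta)^{-1}$ on $\mathbb C^m$ satisfies
$$(T+\Delta)W=T,\qquad W-I=-(T_1+\Delta)^{-1}\Delta.\tag{8}$$

Let $\Omega$ consist of the points of the discs $10D_\alpha$, over all nondegenerate cells, at distance at least $\varepsilon^5$ from the eigenvalues of $T_1$. Since $\|T_1^{-1}\|\le\|T^{-1}\|$, (6) and the mean value inequality give
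$$\|T_1^{-1}\|\le\Lambda:=\varepsilon^{-K},\qquad\|W-I\|\le\Lambda^{\ell^2}\qquad\text{on }\Omega.\tag{9}$$
The exponent in $\Lambda$ does not depend on $K_1$.

For a protected chart on $D$, let $E_D^+=E_D\oplus\mathbb C^{q-1}$. Consider the entries, in orthonormal bases, of the compression of $W-I$ from $E_D$ to $E_D^+$. We impose the following condition, with $k$ a sufficiently large multiple of $\ell^3$:

**(P)** For every protected chart, these entries have no pole in $3D$ and vanish to order $k$ at the center of $D$.

By (8), the entries have the fixed denominator $\det T_1$. For each entry, (P) thus amounts to $k+N_D$ polynomial equations in $\Delta$, where $N_D$ counts the eigenvalues of $T_1$ in $3D$. Bounded overlap gives $\sum_DN_D\lesssim N$. In total, (P) consists of $\lesssim R\eta^{-2}$ equations, all satisfied by $\Delta=0$.

Suppose that (P) holds. Since $N\varepsilon^5\le\varepsilon^2$, some concentric circle between $2D$ and $3D$ lies in $\Omega$. By (9) and the Schwarz lemma, each entry is at most $2^{-k}\Lambda^{\ell^2}$ on $D$. Hence the compression has norm at most $\varepsilon$ there.

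Write $T+\Delta=[\hat P\ \ \hat H]$. At a point $z\in D$ that is not an eigenvalue, choose a unit $x\in E_D$ with $\|\tilde P(z)x\|\le K\delta$. Then $Wx=(\xi,u)$ has $\|\xi\|\ge1/2$ and $\|u\|\le\varepsilon$. By (8), $\hat P\xi=\tilde Px-\hat Hu$ and $\xi\in E_D+\Pi V_1$, where $\Pi$ is the projection onto $\mathbb C^n$. By continuity,
$$\sigma\big(\hat P(z)|_{E_D+\Pi V_1}\big)\le K\delta\qquad\text{for all }z\in D.\tag{10}$$

*Step 4: Choice of the blocks.* We construct $\Delta$ one stage at a time. Suppose that the sum $\Delta^{<i}$ of the earlier stages satisfies (P). Require the stage-$i$ perturbation $\Delta^i$ to be such that $\Delta^{<i}+\tau\Delta^i$ satisfies (P) for every $\tau\in\mathbb C$. The matrix $W$ has degree less than $\ell^2$ in $\tau$, so this still amounts to $\lesssim R\eta^{-2}$ equations. They hold at $\Delta^i=0$. Lemma 5 supplies blocks whose defects satisfy
$$\sum_{j,\alpha}e_{j\alpha}^2\lesssim R\eta^{-2}.$$
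The multiplier $\tau$, with $|\tau|\le1$, is chosen in Step 5 before passing to the next stage.

Fix $K_1$ so that $b_\alpha\ge4q\log_2\Lambda$. A heavy cell is *bad* at this stage if $\sum_je_{j\alpha}>b_\alpha/(2\log_2\Lambda)$. For a bad cell,
$$R^{1/3}k_\alpha\le b_\alpha^2\lesssim\sum_je_{j\alpha}^2.$$
Summing over the cells that are bad at any of the $\ell$ stages gives
$$\sum_{\alpha\text{ bad}}k_\alpha\lesssim R^{2/3}\eta^{-2}.\tag{11}$$

*Step 5: The remaining heavy cells.* In each heavy cell, fix a $K\varepsilon$-dense set of points of $\Omega$, using at most $K\varepsilon^{-2}$ points in total. This is possible because the excluded discs have total area at most $K\varepsilon^7$.

Let $z$ be such a point in a cell that is not bad at stage $i$. Put $b=b_\alpha$ and $e=\sum_je_{j\alpha}$. Let $Y(\tau)$ be the block of $(T_1+\Delta)^{-1}(z)$ in row $(i,1,\alpha)$ and column $(i,\ell,\alpha)$. By triangularity, it depends only on stage $i$. It is a polynomial of degree at most $\ell-1$, with norm at most $\Lambda^{2\ell}$ for $|\tau|\le1$.

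Within a layer, $T_1^{-1}$ is block triangular in the cell index, whereas $\Delta$ preserves that index. The coefficient of $\tau^{\ell-1}$ is therefore
$$Y_*=\pm\big(2^{12}\eta\langle z,a_\alpha\rangle\big)^{\ell-1}G_1U_{i1\alpha}G_2\cdots U_{i,\ell-1,\alpha}G_\ell,$$
where $G_j$ is the inverse of the diagonal block $(i,j,\alpha)$ of $T_1(z)$. The diagonal entries of that block vanish at points of $40D_\alpha$, so they have modulus at most $128\eta$.

Replace each $U_{ij\alpha}$ by a unitary polar factor. This changes $Y_*$ by rank at most $e$. The resulting matrix has norm at most $\Lambda^\ell$ and determinant of modulus at least $16^{b\ell}$. Thus the product of the $b-e$ largest singular values of $Y_*$ is at least $16^{b\ell}\Lambda^{-e\ell}$.

Compress $Y(\tau)$ to the corresponding singular vectors of $Y_*$ and take its determinant. Pólya's theorem states that, for a monic polynomial $p$ of degree $g$, the set $\{|p|\le a^g\}$ has area at most $\pi a^2$ (Ransford, 1995). For $\tau$ uniform in the unit disc, our determinant therefore has modulus at least $8^{b\ell}\Lambda^{-e\ell}$ with probability at least $3/4$. On this event, the $q$th largest singular value $y_q$ of $Y(\tau)$ satisfies
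$$\max\{1,y_q\}^b\ge8^{b\ell}\Lambda^{-(2q+e)\ell}\ge4^{b\ell}.$$
In particular, $y_q\ge1/\varepsilon$.

It follows that $(T+\Delta)(z)$ has norm at most $\varepsilon$ on some $q$-dimensional subspace of $V_1$, whatever the later stages are. This subspace contains a unit vector whose last $q-1$ coordinates vanish. Hence
$$\sigma\big(\hat P(z)|_{\Pi V_1}\big)\le\varepsilon.\tag{12}$$

At each stage, choose $\tau$ to secure (12) for at least three quarters of the outstanding points in cells that have not been bad. Since $K\varepsilon^{-2}<4^\ell$, none remains after $\ell$ stages. By Lipschitz continuity, (12) holds with $K\varepsilon$ throughout every heavy cell that is never bad.

Let $V''$ be the sum of $\Pi V_1$, the spaces $E_D$ constructed for the light cells, and the spaces $E_D$ of the charts of $\tilde P|_V$ that meet bad cells. Equations (7) and (10)–(12) show that $\dim V''\lesssim R^{2/3}\eta^{-2}$ and that $\sigma(\hat P(z)|_{V''})\le K\delta$ on every nondegenerate cell. There are only $K\varepsilon^{-2}$ standard discs of radius at least $\varepsilon$, so also $\dim V''\le2\varepsilon^{-3}$.

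*Step 6: Degenerate cells.* For each degenerate cell, $\hat P(a_\alpha)$ has norm at most $K\eta$ on a subspace of dimension at least $\varepsilon^{-4}$. Choose unit vectors $x_{\alpha1},\ldots,x_{\alpha\ell}$ in that subspace, and put
$$f_{\alpha j}=\hat P(a_\alpha)x_{\alpha j},\qquad g_{\alpha j}=\hat P(a_\alpha^\perp)x_{\alpha j},\qquad g_{\alpha0}=0.$$
We can make every $x_{\alpha j}$ orthogonal to $V''$, and make each of the three families $\{x_{\alpha j}\}$, $\{f_{\alpha j}\}$, $\{g_{\alpha j}\}$ orthogonal. Each successive choice is subject to at most $2\varepsilon^{-3}+K\ell\eta^{-2}<\varepsilon^{-4}$ linear conditions.

Define $P'$ to equal $\hat P$ on the orthogonal complement of these vectors, and set
$$(P'-\hat P)(z)x_{\alpha j}=\langle z,a_\alpha\rangle(2\eta g_{\alpha,j-1}-f_{\alpha j}).$$
Orthogonality gives $\|P'-\hat P\|\le K\eta$. On $D_\alpha$, the following sum telescopes:
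$$P'(t)\sum_{j=1}^\ell\Big(-\frac{t}{2\eta}\Big)^{j-1}x_{\alpha j}=t\Big(-\frac{t}{2\eta}\Big)^{\ell-1}g_{\alpha\ell}.$$
The right side has norm at most $\varepsilon$, and the sum has norm at least one. Thus $V'=V''+\operatorname{span}\{x_{\alpha j}\}$ has the required properties. $\square$

*Proof of Theorem 2.* We may assume $q\le1/\varepsilon$. Approximate null vectors on an $\varepsilon$-net span a space $V$ with $\dim V\le K\varepsilon^{-2}$ and $s(P|_V)\le3\varepsilon$. Thus Lemma 6 applies initially with $R=K\varepsilon^{-4/3}$.

Let $\mathcal K\lesssim1$, with $\mathcal K\ge2$, be the implicit factor in that lemma. While $R>\mathcal K^6$, one application replaces $R$ by $R^{5/6}$. After at most $K\log\log(1/\varepsilon)$ applications, we obtain
$$\|P'-P\|\le K\eta\log\log(1/\varepsilon),\qquad s(P'|_{V'})\le\varepsilon\log^K(1/\varepsilon),\qquad\dim V'\lesssim\eta^{-2}.$$
The norms remain below two throughout. Theorem 1, applied to $\frac12P'|_{V'}$, now gives
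$$d(P)\le\|P'-P\|+d(P'|_{V'})\lesssim\eta+\eta^{-1/2}\varepsilon^{1/2}=2\varepsilon^{1/3}.\qquad\square$$

**Historical Remark 2.** Lemma 5 adapts the variable-freezing argument of Beck and Fiala (1981) to complex varieties and matrix balls. Step 1 uses Gaussian regularization as in Sankar et al. (2006). Theorem 2 is analogous in spirit to the size-independent estimate of the distance to normal matrices by Kachkovskiy and Safarov (2016), although that result is not used here.

## 5. PBH test for functional observability

Consider $\dot x=Ax+Bu$ and $y=Cx$, with $n$ states and $q$ outputs. After scaling, assume $\left\|\begin{bmatrix}A\\C\end{bmatrix}\right\|\le1$. A state $x$ is *unobservable* if $CA^kx=0$ for all $k\ge0$.

**Definition 3.** For a unit vector $x$, let $d(x)$ be the least norm of $\begin{bmatrix}\Delta A\\\Delta C\end{bmatrix}$ for which $x$ is unobservable in $(C+\Delta C,A+\Delta A)$. Its *PBH margin* is
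$$s(x)=\sup_{\lambda\in\mathbb C}\ \sigma\begin{bmatrix}\lambda I-A&x\\C&0\end{bmatrix}.\tag{13}$$

For a sufficiently large absolute $K$, write
$$\varphi_{n,q}(s)=K\log^K(3/s)\,\min\{n^{1/4}s^{1/2},\ q^Ks^{1/3}\},\qquad\varphi_{n,q}(0)=0.$$

**Theorem 3.** *Under the above normalization, every unit vector $x$ satisfies*
$$s(x)\le d(x)\le\varphi_{n,q}(s(x)).$$

*Proof.* If $x$ is unobservable for $(C',A')$, then $C'(\lambda I-A')^{-1}x\equiv0$. The perturbed matrix in (13) therefore has a kernel at every $\lambda$, which gives the lower bound.

For the upper bound, consider
$$P(z)=z_0\begin{bmatrix}I&0\\0&0\end{bmatrix}+z_1\begin{bmatrix}-A&x\\C&0\end{bmatrix}.$$
This pencil has size $(n+q)\times(n+1)$, with $\|P\|\le2$ and $s(P)\le s(x)\le1$. By Theorems 1 and 2, it suffices to show $d(x)\le27\gamma$, where $\gamma=d(P)$. Since $d(x)\le1$, assume $\gamma\le1/27$.

Lemma 1 gives subspaces $V,W$ with $\dim W<\dim V$ such that $P(z)v$ is within $\gamma\|v\|$ of $W$ for all $v\in V$. Let $X=\{\xi:(\xi,0)\in V\}$. Then $\dim X\ge\dim V-1\ge\dim W$. Taking $z=(1,0)$ shows that these dimensions are equal and that the projectors onto $W$ and $X\oplus0$ differ by at most $\gamma$. We may therefore replace $W$ by $X\oplus0$ and $\gamma$ by $3\gamma$ in the distance estimate.

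Let $(\xi,\tau)\in V$ be a unit vector orthogonal to $X\oplus0$. Taking $z=(1,0)$ gives $\|\xi\|\le3\gamma$, so $|\tau|\ge1/2$. Taking $z=(0,1)$ then shows that $x$ is within $12\gamma$ of $X$. Rotate one direction of $X$ onto $x$. This changes the projector by at most $12\gamma$, so the new projector $\Pi$ satisfies
$$\Pi x=x,\qquad\left\|\begin{bmatrix}(I-\Pi)A\Pi\\C\Pi\end{bmatrix}\right\|\le3\gamma+24\gamma.$$
Subtracting these two blocks from $A$ and $C$ makes the range of $\Pi$ unobservable. $\square$

Let $F$ have orthonormal rows, which can be arranged without changing the target subspace. The triple $(C,A;F)$ is functionally observable exactly when every unobservable state satisfies $Fx=0$. For $0<\theta\le1$, let $d_\theta$ and $s_\theta$ be the infima of $d(x)$ and $s(x)$ over unit vectors with $\|Fx\|\ge\theta$. Thus $d_\theta$ is the size of the model error needed to hide a unit state whose target has norm at least $\theta$.

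**Corollary 1 (Functional observability).** *The normalized triple $(C,A;F)$ is functionally observable if and only if $s_\theta>0$ for every $\theta\in(0,1]$. Moreover,*
$$s_\theta\le d_\theta\le\varphi_{n,q}(s_\theta).$$

*Proof.* The function $s(x)$ is continuous and, by Theorem 3, vanishes exactly at unobservable unit states. Its minimum $s_\theta$ is attained. Apply the lower bound of Theorem 3 to every admissible state and the upper bound to a minimizer. $\square$

**Theorem 4 (Sharpness).** *For all sufficiently small $\varepsilon>0$ and all $n\ge K\log(1/\varepsilon)$, there are a normalized single-output system of order $n$ and a unit vector $x$ such that*
$$s(x)\le\varepsilon,\qquad d(x)\ge\frac{c\,\min\{n^{1/4}\varepsilon^{1/2},\ \varepsilon^{1/3}\}}{\log^2(1/\varepsilon)}.$$

*Proof.* Let $k=\lceil\log_2(1/\varepsilon)\rceil$, and let $J$ be the nilpotent Jordan block of order $k$. Let $\kappa\ge2$ be the largest even integer such that $\kappa\le\varepsilon^{-1/3}$ and $(\kappa^2+1)(k+1)\le n$. Put
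$$h=\frac1{8\kappa},\qquad\beta=\frac{c_1\sqrt{\varepsilon\kappa}}{\log(1/\varepsilon)},$$
where $c_1$ is a small absolute constant. Let $a_1,\ldots,a_{\kappa^2}$ be the grid points $h(i+i'\sqrt{-1})$ with $0\le i,i'<\kappa$. Give them the signs $\chi_j=(-1)^i$, and let $a_0=-1/4$.

Define $A_0$ as the orthogonal direct sum of the following blocks:

- the scalars $a_j$, $j\ge0$, with basis vectors $e_j$;
- the block $a_0I+J/8$;
- the blocks $a_jI+hJ/8$, $j\ge1$;
- further scalars $a_0$, as needed to reach order $n$.

Set
$$x=e_0,\qquad b=\frac\beta\kappa\sum_{j\ge1}e_j,\qquad A=A_0+be_0^{\mathsf T},\qquad C=\frac\beta\kappa\sum_{j\ge1}\chi_je_j^{\mathsf T}.$$

*The margin.* If $|\lambda-a_0|\le1/16$, or $|\lambda-a_j|\le h/16$ for some $j\ge1$, a Jordan block makes the singular value in (13) at most $2^{-k}\le\varepsilon$. Elsewhere, that singular value is at most
$$|C(\lambda I-A)^{-1}x|=\frac{\beta^2}{\kappa^2|\lambda-a_0|}\Big|\sum_{j\ge1}\frac{\chi_j}{\lambda-a_j}\Big|\le\frac{K\beta^2\log\kappa}{\kappa}\le\varepsilon.$$
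Here we paired neighboring points of opposite signs and used $\sum_j|\lambda-a_j|^{-2}\le Kh^{-2}\log\kappa$.

*The distance.* Suppose that a perturbation of norm at most $\beta/10$ makes $x$ unobservable for $(C',A')$. Put $E=A'-A_0$ and $b'=Ex$. Let $R$ and $R'$ be the resolvents of $A_0$ and $A'$. On the circles $\gamma_j=\{|\lambda-a_j|=h/2\}$, $j\ge1$, we have $\|R\|\le K/h$. The block structure also gives
$$\sum_j\int_{\gamma_j}\big(\|C'R\|^2+\|Rb'\|^2\big)|d\lambda|\le K\beta^2\kappa\log\kappa.\tag{14}$$
Since $\beta\kappa\log\kappa\le c_1$, we have $\|RE\|\le1/2$, and hence $\|R'b'\|\le2\|Rb'\|$. The resolvent identity yields
$$0=(\lambda-a_0)C'R'x=C'x+C'Rb'+C'RER'b'.$$

Apply $(2\pi\sqrt{-1})^{-1}\sum_j\chi_j\int_{\gamma_j}d\lambda$. The first term contributes zero. The second contributes $C'(\sum_j\chi_j\Pi_j)b'$, where the $\Pi_j$ are the orthogonal spectral projectors of $A_0$. This equals $\beta^2$ before perturbation and has modulus at least $\beta^2/2$ afterward. By (14), the third contribution has modulus at most $K\beta^3\kappa\log\kappa\le Kc_1\beta^2$. For small $c_1$, this is a contradiction.

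Thus $d(x)\ge\beta/10$. The claim follows from $\kappa\ge c\min\{\varepsilon^{-1/3},\sqrt{n/k}\}$. $\square$

Since $d(x)\le27d(P)$, these examples also show that Theorems 1 and 2 are sharp for square pencils, up to logarithmic factors. A size-independent inequality $d(P)\le K_\alpha s(P)^\alpha$ for all square pencils of norm at most one therefore holds for every $0<\alpha<1/3$ and fails for every $\alpha>1/3$.

## 6. Duality and the PBH test for output controllability

Let $B$ have $p$ columns, let $\|[A\ \ B]\|\le1$, and let $F$ have orthonormal rows. Keeping $F$ fixed, let $d_{\rm oc}$ be the least norm of a perturbation $[\Delta A\ \ \Delta B]$ that destroys output controllability. Define
$$s_{\rm oc}=\min_{\|v\|=1}\ \sup_{\lambda\in\mathbb C}\ \sigma_{n+1}\begin{bmatrix}\lambda I-A&B\\v^*F&0\end{bmatrix},$$
where $\sigma_{n+1}$ is the $(n+1)$th largest singular value.

**Corollary 2 (Output controllability).** *The normalized triple $(A,B;F)$ is output controllable if and only if $s_{\rm oc}>0$. Moreover,*
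$$s_{\rm oc}\le d_{\rm oc}\le\varphi_{n,p}(s_{\rm oc}).$$
*For one driver and one target, the upper bound is sharp in the sense of Theorem 4.*

*Proof.* Output controllability fails exactly when some unit vector $F^*v$ is unobservable for $(B^*,A^*)$. These are the unit vectors with $\|Fx\|=1$. Hence $d_{\rm oc}$ and $s_{\rm oc}$ equal $d_1$ and $s_1$ for the dual system, and Corollary 1 applies. For sharpness, take the dual of the system in Theorem 4 with $F=x^*$. $\square$

Output controllability of the dual thus corresponds to the endpoint $\theta=1$, whereas functional observability concerns all $\theta>0$. The inequality $d_\theta\le d_1$ is a quantitative form of the weak duality in Montanari et al. (2025).

**Example 1.** Two other natural matrices do not measure these distances uniformly in the system.

First, let $Ae_i=e_{i+1}/2$ for $i<n$, $Ae_n=0$, $C=e_n^{\mathsf T}/2$, and $x=e_1$. The observability matrix gives $\|\mathcal Ox\|=2^{-n}$. However, (13) at $\lambda=0$ gives $d(x)\ge1/2$.

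Second, let $A=\operatorname{diag}(1/2,-1/2)$, $B=0$, and $F=[1\ \ 1]/\sqrt2$. The row $F[\lambda I-A\ \ B]$ has norm at least $1/2$ at every frequency, although $d_{\rm oc}=0$. $\triangle$

**Historical Remark 3.** The exact condition $s_{\rm oc}>0$ is the classical linear independence, over the constants, of the rows of the transfer matrix (Kreindler and Sarachik, 1964). The contribution here is its sharp relation to the distance. The second system in Example 1 shows that the rank condition on $F[\lambda I-A\ \ B]$ considered by Montanari et al. (2025) is insufficient even for diagonalizable $A$. Fernando (2026) explains why output controllability cannot in general be checked separately at each eigenvalue.

## 7. Conclusion

The PBH margins of functional observability and output controllability control the distance to failure without assumptions on the Jordan form. Unlike in the full-state case, they do so with a loss of exponent. For a fixed number of sensors or drivers, and up to logarithms, the worst-case distance grows as $n^{1/4}s^{1/2}$ until $n$ reaches about $s^{-2/3}$. Beyond that size, it saturates at $s^{1/3}$.

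The results concern complex unstructured perturbations and do not provide an algorithm for a nearest system. Real or sparsity-preserving perturbations remain to be treated. It is also open whether the logarithmic factors, or the dependence on the number of sensors and drivers in the cube-root bound, can be removed.
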